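# Nearly Optimal Iteration Bounds for Double Oracle Algorithms in Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double oracle algorithm is known to reach an $\epsilon$-equilibrium of any continuous zero-sum game after finitely many iterations. We determine how many iterations it needs, and by how much this number can be reduced. For utility functions of Hölder smoothness $\alpha>0$ on $[0,1]^m\times[0,1]^n$ with $m\le n$, the worst case is $\Theta(\epsilon^{-n/\min\{\alpha,2\}})$. We then introduce a centered version of the algorithm, which also terminates in every continuous game. When Player 1 starts from a grid, it needs only $O(\epsilon^{-2m/(m+2\alpha)}\log(1/\epsilon))$ iterations, whatever the strategy set of Player 2 is. For all $m$ and $\alpha$, this is polynomially fewer than the bounds for multiplicative weights and for cutting planes. The bound is optimal up to the logarithm, because some games have no $\epsilon$-equilibrium with a smaller support. We also apply the result to continuous Colonel Blotto games.

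## 1 Introduction

Games that are too large to be written down are often solved by generating strategies one at a time. The double oracle algorithm (McMahan, Gordon, and Blum 2003) solves a finite subgame and enlarges it by best responses to the solution. Each best response is a global optimization problem, so the number of iterations is the natural measure of cost.

Adam et al. (2021) proved that the algorithm finds an $\epsilon$-equilibrium in finitely many iterations when the strategy sets are compact and the utility function is continuous. They left the speed of convergence as an open problem. Kroupa and Votroubek (2021) extended the convergence theorem to several players. Assos et al. (2023) analyzed an alternating variant and obtained bounds that are exponential in combinatorial dimensions of the game. Zhang and Sandholm (2024) constructed finite games on which the algorithm is slow. Li and Huang (2026) showed that a different subgame solver repairs one of these examples, whereas no solver repairs another.

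General methods of convex optimization provide rates when one player has a low-dimensional strategy set. Suppose that Player 1 chooses from $[0,1]^m$ and that the utility has smoothness $\alpha$ in this variable. Multiplicative weights on a grid need $O(\epsilon^{-2}\log(1/\epsilon))$ best responses of the opponent (Freund and Schapire 1999), and so do entropy projections (Warmuth, Liao, and Rätsch 2006). The center of gravity method (Levin 1965; Newman 1965), applied to a piecewise polynomial approximation of the utility, needs $O(\epsilon^{-m/\alpha}\log(1/\epsilon))$. As far as we know, the best available exponent is therefore $\min\{2,m/\alpha\}$.

This paper shows that the optimal exponent is
$$\frac{2m}{m+2\alpha}=\Big(\frac12+\frac{\alpha}{m}\Big)^{-1},$$
and it determines the exact exponent of the original algorithm as well (Theorem 3.1). The new ingredient is a center of a convex set of mixed strategies. It acts as a center of gravity in a few coordinates and maximizes entropy in the remaining ones, and the costs of these two parts turn out to be additive.

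Several ideas are borrowed. Level sets are used as in bundle methods (Lemaréchal, Nemirovskii, and Nesterov 1995). The derivation of concentration from the Prékopa–Leindler inequality follows Maurey (1991) and Bobkov and Ledoux (2000). The number $\frac12+\frac\alpha m$ is familiar as a rate of sparse approximation in convex hulls (Makovoz 1996; Siegel and Xu 2024). Lower bounds on supports in matrix games go back to Althöfer (1994).

## 2 Basic Notions

We first fix the notation and then introduce two ways of approximating a game.

### 2.1 Continuous Games

A *continuous game* is a triple $\mathcal G=(X,Y,u)$, where $X$ and $Y$ are nonempty compact subsets of Euclidean spaces and $u\colon X\times Y\to\mathbb R$ is continuous. Player 1 maximizes $u$ and Player 2 minimizes it. We always normalize so that $|u|\le1$.

The sets of Borel probability measures on $X$ and $Y$ are $\Delta_X$ and $\Delta_Y$, and pure strategies are identified with point masses. We write $U(p,q)$ for the expected utility and $\operatorname{spt}q$ for the support of $q$. The best response sets are $\beta_1(q)=\arg\max_{x\in X}U(x,q)$ and $\beta_2(p)=\arg\min_{y\in Y}U(p,y)$.

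A pair $(p,q)$ is an *$\epsilon$-equilibrium* if neither player gains more than $\epsilon$ by deviating. Put
$$\operatorname{gap}(p,q)=\max_{x\in X}U(x,q)-\min_{y\in Y}U(p,y).$$
A pair with gap at most $\epsilon$ is an $\epsilon$-equilibrium, and an $\epsilon$-equilibrium has gap at most $2\epsilon$.

### 2.2 Smoothness and Features

Write $\alpha=d+\sigma$ with an integer $d\ge0$ and $\sigma\in(0,1]$, and put $\bar\alpha=\min\{\alpha,2\}$. Distances in a cube are measured in the maximum norm. For a function $g$ on a cube, the norm $\|g\|_\alpha$ is the least number that bounds all partial derivatives of orders $0,\dots,d$ and the $\sigma$-Hölder constants of those of order $d$. Let $\mathcal H(m,n,\alpha)$ be the class of games on $[0,1]^m\times[0,1]^n$ with $\|u\|_\alpha\le1$. The letters $c,C,\kappa$ denote positive constants that depend only on $\alpha$ and on the dimensions of the cubes involved.

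We use two standard facts. If $\|g\|_\alpha\le1$, then
$$|g(t)-g(s)-\langle\nabla g(s),t-s\rangle|\le C\|t-s\|^{\bar\alpha},\tag{1}$$
where the gradient term is omitted for $\alpha\le1$. If $g$ is smooth and $0<h\le1$, then
$$|\partial^\nu g|\le h^{\alpha-|\nu|}\ \text{ for all }|\nu|\le d+1\quad\Longrightarrow\quad\|g\|_\alpha\le C.\tag{2}$$

A map $f\colon X\to\mathbb R^k$ is a *$\delta$-feature map* if for every $y\in Y$ there is $a\in\mathbb R^k$ such that
$$|u(x,y)-\langle a,f(x)\rangle|\le\delta\qquad\text{for all }x\in X.$$
A finite set $S\subseteq X$ is *$\eta$-sufficient* if for every $x\in X$ there is $p\in\Delta_S$ such that $U(p,y)\ge u(x,y)-\eta$ for all $y\in Y$.

By uniform continuity, both objects exist in every continuous game for all $\delta,\eta>0$. It is enough to take the indicators of a fine partition of $X$ and one point from each part. Smoothness gives explicit choices, as shown in Appendix B.

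**Proposition 2.1.** *Let $X=[0,1]^m$ and $\|u(\cdot,y)\|_\alpha\le1$ for all $y\in Y$. For every integer $M\ge1$:*

- *There is a $CM^{-\alpha}$-feature map with $k=\binom{m+d}{m}M^m$ that does not depend on $u$.*
- *The grid $\{0,1/M,\dots,1\}^m$ is $CM^{-\bar\alpha}$-sufficient.*

## 3 Double Oracle Algorithms

We begin with the procedure studied by Adam et al. (2021).

**Algorithm 3.1 (Double Oracle).**

*Input:* a game $\mathcal G$, nonempty finite sets $X_1\subseteq X$ and $Y_1\subseteq Y$, and $\epsilon>0$. For $i=1,2,\dots$:

1. Choose an equilibrium $(p_i,q_i)$ of the subgame $(X_i,Y_i,u)$.
2. Choose $x_{i+1}\in\beta_1(q_i)$ and $y_{i+1}\in\beta_2(p_i)$.
3. If $U(x_{i+1},q_i)-U(p_i,y_{i+1})\le\epsilon$, return $(p_i,q_i)$.
4. Put $X_{i+1}=X_i\cup\{x_{i+1}\}$ and $Y_{i+1}=Y_i\cup\{y_{i+1}\}$.

The centered version submits a different strategy to the oracle of Player 2. To define it, fix a finite set $S\subseteq X$, a map $f\colon X\to\mathbb R^k$, and $\lambda>0$. For $p\in\Delta_S$ put
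$$H(p)=\sum_{x\in S}p(x)\ln\big(|S|\,p(x)\big)\in[0,\ln|S|],\qquad f(p)=\sum_{x\in S}p(x)f(x).$$
Let $Z=f(\Delta_S)$. Volumes and integrals refer to the Lebesgue measure on the affine hull of $Z$, which is the unit mass when $Z$ is a point.

Let $K\subseteq\Delta_S$ be compact and convex. For $z\in f(K)$, let $p_K(z)$ be the unique minimizer of $H$ over $\{p\in K\mid f(p)=z\}$. Define
$$F_K(z)=H(p_K(z)),\qquad W(K)=\int_{f(K)}e^{-\lambda F_K(z)}\,dz.$$
If $W(K)>0$, let $\mu_K$ be the probability measure on $f(K)$ with density $e^{-\lambda F_K}/W(K)$. The *center* of $K$ is
$$\operatorname{cen}K=\int p_K(z)\,d\mu_K(z)\in K.$$
The integrand is measurable by Lemma B.1.

**Algorithm 3.2 (Centered Double Oracle).**

*Input:* as in Algorithm 3.1, with $\epsilon\le1$, together with $\delta>0$ and a $\delta$-feature map $f\colon X\to\mathbb R^k$.

Put $\lambda=192\,\delta^2/\epsilon^2$ and $\ell_1=-1$, and take any $\hat p\in\Delta_{X_1}$. For $i=1,2,\dots$:

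1. Find the value $w_i$ of $(X_i,Y_i,u)$ and an optimal strategy $q_i$ of Player 2 in this subgame. Choose $x_{i+1}\in\beta_1(q_i)$.
2. If $U(x_{i+1},q_i)\le\ell_i+\epsilon$, return $(\hat p,q_i)$.
3. *Row step.* If $w_i\le\ell_i+\frac34\epsilon$, put $X_{i+1}=X_i\cup\{x_{i+1}\}$, $Y_{i+1}=Y_i$, and $\ell_{i+1}=\ell_i$.
4. *Column step.* Otherwise, let $S=X_i$ and $p_i=\operatorname{cen}K_i$, where
$$K_i=\{p\in\Delta_{X_i}\mid U(p,y)\ge\ell_i+\epsilon/2\text{ for all }y\in Y_i\}.$$
Choose $y_{i+1}\in\beta_2(p_i)$. Put $X_{i+1}=X_i$, $Y_{i+1}=Y_i\cup\{y_{i+1}\}$, and $\ell_{i+1}=\max\{\ell_i,U(p_i,y_{i+1})\}$. If $\ell_{i+1}>\ell_i$, replace $\hat p$ by $p_i$.

Each iteration calls each oracle at most once. At the start of iteration $i$ we have $\min_{y\in Y}U(\hat p,y)\ge\ell_i$, so the returned pair has gap at most $\epsilon$.

We check that the center in a column step exists. Let $p^*$ be optimal for Player 1 in the subgame, and put $\theta=\epsilon/8$. Every strategy in $(1-\theta)p^*+\theta\Delta_{X_i}$ earns at least $w_i-2\theta>\ell_i+\epsilon/2$ against each $y\in Y_i$. Hence $f(K_i)$ contains a translate of $\theta Z$. Since $\dim Z\le k$, we get
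$$|X_i|^{-\lambda}(\epsilon/8)^k\operatorname{vol}Z\le W(K_i)\le\operatorname{vol}Z.\tag{3}$$

We can now state the main result. In Items 3 and 4 we assume that $1\le m\le n$ and that $\epsilon$ is small enough in terms of $m$, $n$, and $\alpha$.

**Theorem 3.1.**

1. *In every continuous game and from any initial sets, Algorithm 3.2 stops and returns a finitely supported $\epsilon$-equilibrium. If $X_1$ is $(\epsilon/4)$-sufficient, the number of iterations is at most*
$$2+3k\ln\frac8\epsilon+576\,\frac{\delta^2}{\epsilon^2}\ln|X_1|.$$
2. *Let $X=[0,1]^m$ and $\|u(\cdot,y)\|_\alpha\le1$ for all $y\in Y$. There are a feature map and a grid $X_1$ of $O(\epsilon^{-m/\bar\alpha})$ points, both depending only on $m,\alpha,\epsilon$, with which Algorithm 3.2 stops within*
$$C\,\epsilon^{-2m/(m+2\alpha)}\ln(2/\epsilon)$$
*iterations. The constant does not depend on $Y$ or $Y_1$.*
3. *There is a game in $\mathcal H(m,n,\alpha)$ in which every $\epsilon$-equilibrium $(p,q)$ satisfies*
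$$|\operatorname{spt}q|\ge c\,\epsilon^{-2m/(m+2\alpha)}.$$
4. *The largest number of iterations of Algorithm 3.1, over all games in $\mathcal H(m,n,\alpha)$, all initial sets, and all admissible choices, is $\Theta(\epsilon^{-n/\bar\alpha})$.*

*Proof.* *Item 1.* Suppose that iterations $i$ and $i+1$ are both column steps. Then $X_{i+1}=X_i$ and $K_{i+1}\subseteq K_i$. Every $p\in K_{i+1}$ satisfies
$$U(p,y_{i+1})\ge\ell_{i+1}+\epsilon/2\ge U(\operatorname{cen}K_i,y_{i+1})+\epsilon/2.$$
Lemma B.2 with $\gamma=\epsilon/2$ gives $W(K_{i+1})\le e^{-1/3}W(K_i)$. By (3), a block of $s$ consecutive column steps starting at iteration $i$ therefore satisfies
$$s\le1+3k\ln(8/\epsilon)+3\lambda\ln|X_i|.\tag{4}$$

In a row step the stopping test has failed, so
$$U(x_{i+1},q_i)>\ell_i+\epsilon\ge w_i+\epsilon/4=\max_{x\in X_i}U(x,q_i)+\epsilon/4.\tag{5}$$
By uniform continuity, the distance from $x_{i+1}$ to $X_i$ is bounded below by a positive number independent of $i$. As $X$ is compact, there are only finitely many row steps. Together with (4), this proves termination.

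If $X_1$ is $(\epsilon/4)$-sufficient, then (5) is impossible. All iterations except the last are column steps, and (4) gives the stated bound.

*Item 2.* By Proposition 2.1, there is an $(\epsilon/4)$-sufficient grid $X_1$ with $O(\epsilon^{-m/\bar\alpha})$ points, so $\ln|X_1|\le C\ln(2/\epsilon)$. Take the feature map from the same proposition with $M=\lceil\epsilon^{-2/(m+2\alpha)}\rceil$. Then
$$k\le C\epsilon^{-2m/(m+2\alpha)},\qquad \frac{\delta^2}{\epsilon^2}\le\frac{CM^{-2\alpha}}{\epsilon^2}\le C\epsilon^{-2m/(m+2\alpha)},$$
and Item 1 applies.

*Item 3.* We may assume $n=m$, since the utility can ignore the other coordinates of $y$. Write $\mathrm e(t)=\exp(2\pi\mathrm it)$, and let $R$ be a power of two. The Rudin–Shapiro construction (Rudin 1959) provides signs $s_j=\pm1$ such that
$$P(t)=\sum_{j=-R}^{R-1}s_j\,\mathrm e(jt)\qquad\text{satisfies}\qquad|P(t)|\le2\sqrt R\quad\text{for all }t.$$
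For $t\in\mathbb R^m$ put $g(t)=\prod_{l=1}^mP(t^l)-s_0^m$. The Fourier coefficients of $g$ are $\pm1$ on $\{-R,\dots,R-1\}^m\setminus\{0\}$ and zero elsewhere. Define
$$u(x,y)=\kappa R^{-\alpha-m/2}\operatorname{Re}\big(\mathrm e(x^1)\,g(4x-y)\big).$$
This is a trigonometric polynomial of degree at most $5R$ in each variable, and $|u|\le C\kappa R^{-\alpha}$. By Bernstein's inequality, each differentiation multiplies this bound by at most $10\pi R$. Hence (2) gives $\|u\|_\alpha\le1$ for a small $\kappa$ independent of $R$.

The uniform distribution on $Y$ gives utility zero against every $x$. Thus $\min_yU(p,y)\le0$ for every $p$, and every $\epsilon$-equilibrium satisfies
$$\max_{x\in X}U(x,q)\le2\epsilon.\tag{6}$$

Assume that $|\operatorname{spt}q|\le R^m/2$, and put $\hat q(\xi)=\sum_yq(y)\,\mathrm e(-\langle\xi,y\rangle)$. We use the Cassels–Montgomery argument (Montgomery 1994). The Fejér kernel
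$$\Phi(t)=\sum_{\xi\in\mathbb Z^m,\ \|\xi\|<R}\ \prod_{l=1}^m\Big(1-\frac{|\xi^l|}R\Big)\,\mathrm e(\langle\xi,t\rangle)$$
is nonnegative and $\Phi(0)=R^m$. Therefore
$$\sum_{\|\xi\|<R}|\hat q(\xi)|^2\ge\sum_{y,y'}q(y)q(y')\Phi(y-y')\ge R^m\sum_yq(y)^2\ge2.$$
Put $G(t)=\sum_yq(y)g(t-y)$. Since $\hat q(0)=1$, Parseval's identity gives $\int_{[0,1)^m}|G|^2\ge1$. Choose $t\in[0,1)^m$ with $|G(t)|\ge1$.

The four points $x=\frac14(t^1+j,t^2,\dots,t^m)$, $j=0,1,2,3$, lie in $X$ and satisfy $G(4x)=G(t)$. Their factors $\mathrm e(x^1)$ differ by successive quarter turns. At one of these points,
$$U(x,q)\ge\kappa R^{-\alpha-m/2}/\sqrt2.$$
Let $R$ be the largest power of two with $\kappa R^{-\alpha-m/2}\ge3\epsilon$. Then (6) fails. Consequently, every $\epsilon$-equilibrium has $|\operatorname{spt}q|>R^m/2\ge c\,\epsilon^{-2m/(m+2\alpha)}$.

*Item 4.* The upper bound is a packing argument of the kind used for cutting-set methods (Mutapcic and Boyd 2009). In each iteration that does not stop, some best response gains more than $\epsilon/2$ over the value of the subgame. Suppose that it is $x_{i+1}$. Then
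$$U(x_{i+1},q_i)-U(x,q_i)>\epsilon/2\qquad\text{for all }x\in X_i.$$
Partition $X$ into its $3^m$ relatively open faces, and let $x\in X_i$ lie in the same face as $x_{i+1}$. If $\alpha>1$, the derivative of $U(\cdot,q_i)$ at its maximizer $x_{i+1}$ vanishes in the direction $x-x_{i+1}$. For every $\alpha$, inequality (1) thus gives $\|x-x_{i+1}\|\ge c\,\epsilon^{1/\bar\alpha}$. Each face receives at most $C\epsilon^{-m/\bar\alpha}$ such responses. The same argument gives $C\epsilon^{-n/\bar\alpha}$ for Player 2, which proves the upper bound.

The lower bound adapts the mechanism of the classical slow example for Kelley's method (Nesterov 2004, Section 3.3). Fix smooth functions $\psi,\chi\colon\mathbb R\to[0,1]$. We require that $\psi=1$ on $[0,1]$ and $\psi=0$ outside $(-1,2)$, and that $\chi(0)=0$ and $\chi=1$ on $[\frac12,1]$. For $0<h\le\frac14$, put $t_l(x)=4nx^1-4l+3$ and
$$u(x,y)=\kappa\,\chi(y^1)\sum_{l=1}^n\psi(t_l(x))\Big(|t_l(x)-y^l|^{\bar\alpha}-\frac{h^{\bar\alpha}}n\Big).$$
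The function $|t|^{\bar\alpha}$ has finite $\alpha$-norm on bounded intervals. Hence $\|u\|_\alpha\le1$ for a small $\kappa$ independent of $h$. Choose $h$ so that $\kappa h^{\bar\alpha}/n=2\epsilon$.

Let $\Gamma=[\frac12,1]^n\cap h\mathbb Z^n$. For $z\in\Gamma$, let $p_z$ be uniform on the $n$ points $\big(\frac{z^l+4l-3}{4n},0,\dots,0\big)$, $l=1,\dots,n$. Only the $l$-th summand of $u$ can be nonzero at the $l$-th point, so
$$U(p_z,y)=\frac\kappa n\,\chi(y^1)\Big(\sum_{l=1}^n|z^l-y^l|^{\bar\alpha}-h^{\bar\alpha}\Big).$$
This function is nonnegative on $\{0\}\cup(\Gamma\setminus\{z\})$. Its minimum over $Y$ equals $-2\epsilon$ and is attained only at $z$. Moreover, $u(x,0)=0$ for all $x$.

Start from $Y_1=\{0\}$ and any finite $X_1$ containing the supports of all $p_z$. Suppose that $Y_i\subseteq\{0\}\cup\Gamma$ and $z\in\Gamma\setminus Y_i$. Then $(p_z,0)$ is an equilibrium of the subgame, and its gap in $\mathcal G$ is $2\epsilon$. If the algorithm chooses it, the iteration does not stop and adds $z$ to $Y_i$. This can be repeated $|\Gamma|\ge(4h)^{-n}\ge c\,\epsilon^{-n/\bar\alpha}$ times. ∎

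Item 3 applies to every method that starts with one strategy of Player 2, generates one more per iteration, and returns a mixture of them. No such method improves on Item 2 by more than a logarithmic factor, however large the initial set of Player 1 is.

Item 2 changes both the initial set and the choice of $p_i$, and neither change suffices alone. The slow run in Item 4 remains admissible when $X_1$ is enlarged by any grid. On the other hand, Proposition B.1 shows that small initial sets force $\Omega(\epsilon^{-m/\alpha})$ iterations under every rule for choosing $(p_i,q_i)$. The lower bound in Item 4 relies on an unfavorable choice among subgame equilibria. For $m=n$ and $\alpha\le2$, Proposition B.1 gives the same order for all choices.

The center does not have to be computed exactly. If $p_i\in\Delta_{X_i}$ and $\|p_i-\operatorname{cen}K_i\|_1\le\epsilon/4$, the proof of Item 1 works with $\gamma=\epsilon/4$ and with $\lambda$ multiplied by four. The center can thus be estimated by sampling from the log-concave measure $\mu_{K_i}$, whose unnormalized density is evaluated by a convex program. Theorem 3.1 counts iterations and oracle calls. It does not bound this additional computation.

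## 4 Examples

We illustrate the theorem on the two families of games considered by Adam et al. (2021).

### 4.1 One-dimensional Examples

Let $X=[0,1]$, and let $u$ be $1$-Lipschitz in $x$. Multiplicative weights and the center of gravity method give the bounds $O(\epsilon^{-2}\log(1/\epsilon))$ and $O(\epsilon^{-1}\log(1/\epsilon))$. These are the two extreme cases of Item 1, with $\delta=1$ and $\delta=\epsilon$, respectively. If the features are the indicators of about $\epsilon^{-2/3}$ equal intervals, Algorithm 3.2 needs only
$$O\big(\epsilon^{-2/3}\log(1/\epsilon)\big)$$
iterations. The error $\delta\approx\epsilon^{2/3}$ of these features is much larger than the accuracy of the output.

By comparison, Algorithm 3.1 may need $\Omega(\epsilon^{-n})$ iterations for a Lipschitz game on $[0,1]\times[0,1]^n$.

### 4.2 Colonel Blotto Game

Each player divides one unit of force among $b$ battlefields, so $X=Y$ is the standard simplex in $\mathbb R^b$. The utility is
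$$u(x,y)=\sum_{j=1}^ba^j\,l(x^j-y^j),$$
where the weights $a^j>0$ sum to one and $l\colon\mathbb R\to[-1,1]$ is $L$-Lipschitz with $L\ge1$. This includes the truncated linear function used by Adam et al. (2021).

Since $u$ is additive, few features are needed even though the dimension is high. With the inputs given in Appendix C, Algorithm 3.2 stops within
$$O\big(b\,(L/\epsilon)^{2/3}\log(2L/\epsilon)\big)\tag{7}$$
iterations, where the constant is absolute. The bound is linear in the number of battlefields, although the initial grid can be exponentially large.

## 5 Conclusions

We found the worst-case number of iterations of the double oracle algorithm for all dimensions and all degrees of Hölder smoothness. A centered version terminates in every continuous game and attains the optimal exponent $2m/(m+2\alpha)$. We do not know whether the remaining logarithmic factor is necessary. It is also open whether the bound in Item 1 can be achieved without knowing a feature map in advance.

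## Appendix A: Entropy and Log-concave Measures

We recall three known inequalities. Pinsker's inequality states that $\mathrm{KL}(p\|p')\ge\frac12\|p-p'\|_1^2$. With $\bar p=(p+p')/2$, we have
$$\tfrac12\big(H(p)+H(p')\big)-H(\bar p)=\tfrac12\mathrm{KL}(p\|\bar p)+\tfrac12\mathrm{KL}(p'\|\bar p),$$
and hence
$$H\Big(\frac{p+p'}2\Big)\le\frac{H(p)+H(p')}2-\frac18\|p-p'\|_1^2.\tag{8}$$

**Proposition A.1** (Prékopa–Leindler; see Gardner 2002). *Let $g_0,g_1,g_2$ be nonnegative integrable functions on a Euclidean space. If $g_0\big(\frac{z+z'}2\big)\ge\sqrt{g_1(z)g_2(z')}$ for all $z,z'$, then $\big(\int g_0\big)^2\ge\int g_1\int g_2$.*

**Proposition A.2** (Grünbaum's inequality for log-concave measures; see Lovász and Vempala 2007). *Let $\mu$ be a probability measure with a log-concave density and mean $\bar z$. Then $\mu\{z\mid\langle a,z-\bar z\rangle\le0\}\ge1/e$ for every vector $a$.*

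Both propositions hold trivially in dimension zero.

## Appendix B: Proofs and Additional Results

*Proof of Proposition 2.1.* Partition $X$ into $M^m$ cubes of side $1/M$. As features, take all products of the indicator of a cube with a monomial of degree at most $d$. On each cube, $u(\cdot,y)$ differs from its Taylor polynomial of degree $d$ by at most $CM^{-\alpha}$. This proves the first claim.

Every $x\in X$ is the mean of a distribution $p$ on the vertices of its cube. Average (1), with $s=x$, over $t\sim p$. The gradient term cancels, so $|U(p,y)-u(x,y)|\le CM^{-\bar\alpha}$ for all $y$. ∎

In the next two lemmas, $S$, $f$, and $\lambda$ are fixed, and $K\subseteq\Delta_S$ is compact and convex with $W(K)>0$.

**Lemma B.1.** *The function $F_K$ is convex, and $p_K$ is continuous on the relative interior of $f(K)$. For all $z,z'\in f(K)$,*
$$F_K\Big(\frac{z+z'}2\Big)\le\frac{F_K(z)+F_K(z')}2-\frac18\|p_K(z)-p_K(z')\|_1^2.\tag{9}$$
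*For all $p\in K$ with $f(p)=z$,*
$$H(p)\ge F_K(z)+\frac14\|p-p_K(z)\|_1^2.\tag{10}$$

*Proof.* A convex combination of $p_K(z)$ and $p_K(z')$ belongs to $K$, and $f$ maps it to the same combination of $z$ and $z'$. Convexity of $H$ therefore implies convexity of $F_K$, and (8) implies (9).

A finite convex function is continuous on the relative interior of its domain. By (9), so is $p_K$. The relative boundary of $f(K)$ has measure zero, so $p_K$ is measurable.

Finally, the midpoint of $p$ and $p_K(z)$ lies in $K$ and has image $z$. By (8),
$$F_K(z)\le\tfrac12\big(H(p)+F_K(z)\big)-\tfrac18\|p-p_K(z)\|_1^2,$$
which is (10). ∎

**Lemma B.2.** *Let $f$ be a $\delta$-feature map, where $\delta,\gamma>0$ and $\lambda\ge48\,\delta^2/\gamma^2$. Let $y\in Y$, and let $K'\subseteq K$ be a compact convex set such that*
$$U(p,y)\ge U(\operatorname{cen}K,y)+\gamma\qquad\text{for all }p\in K'.$$
*Then $W(K')\le e^{-1/3}W(K)$.*

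*Proof.* Abbreviate $F=F_K$, $\mu=\mu_K$, and $\bar p=\operatorname{cen}K$. Since $f(p_K(z))=z$, the mean of $\mu$ is $\bar z=f(\bar p)$. Write
$$u(x,y)=\langle a,f(x)\rangle+r(x),\qquad|r(x)|\le\delta\quad(x\in S),$$
and put $\rho(z)=\langle r,p_K(z)-\bar p\rangle$. Then $\int\rho\,d\mu=0$, and
$$U(p_K(z),y)-U(\bar p,y)=\langle a,z-\bar z\rangle+\rho(z).\tag{11}$$

We first show that the nonlinear term $\rho$ is rarely large. Let $s>0$ and $z,z'\in f(K)$, and put $D=\|p_K(z)-p_K(z')\|_1$. Then $\rho(z)-\rho(z')\le\delta D$. By (9),
$$\begin{aligned}
-\lambda\frac{F(z)+F(z')}2+\frac s2\big(\rho(z)-\rho(z')\big)
&\le-\lambda F\Big(\frac{z+z'}2\Big)-\frac{\lambda D^2}8+\frac{s\delta D}2\\
&\le-\lambda F\Big(\frac{z+z'}2\Big)+\frac{s^2\delta^2}{2\lambda}.
\end{aligned}$$
Proposition A.1 thus applies to the functions
$$g_0=e^{-\lambda F+s^2\delta^2/(2\lambda)},\qquad g_1=e^{-\lambda F+s\rho},\qquad g_2=e^{-\lambda F-s\rho},$$
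extended by zero outside $f(K)$. After division by $W(K)^2$, it gives
$$\int e^{s\rho}\,d\mu\int e^{-s\rho}\,d\mu\le e^{s^2\delta^2/\lambda}.$$
The second integral is at least one by Jensen's inequality. Markov's inequality with $s=\lambda\gamma/(4\delta^2)$ now yields
$$\mu\{\rho>\gamma/2\}\le\exp\Big(\frac{s^2\delta^2}\lambda-\frac{s\gamma}2\Big)=\exp\Big(-\frac{\lambda\gamma^2}{16\delta^2}\Big)\le e^{-3}.$$

The measure $\mu$ is log-concave because $F$ is convex. By Proposition A.2, the set
$$A=\{z\in f(K)\mid\langle a,z-\bar z\rangle\le0,\ \rho(z)\le\gamma/2\}$$
satisfies $\mu(A)\ge e^{-1}-e^{-3}$.

Let $z\in A\cap f(K')$ and $p=p_{K'}(z)$. The hypothesis and (11) give $U(p,y)-U(p_K(z),y)\ge\gamma/2$. The strategies $p$ and $p_K(z)$ have the same image under $f$, so this difference equals $\langle r,p-p_K(z)\rangle$. Hence $\|p-p_K(z)\|_1\ge\gamma/(2\delta)$, and (10) implies
$$\lambda F_{K'}(z)\ge\lambda F(z)+\frac{\lambda\gamma^2}{16\delta^2}\ge\lambda F(z)+3.$$
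On the rest of $f(K')$ we have $F_{K'}\ge F$, since $K'\subseteq K$. Consequently,
$$\frac{W(K')}{W(K)}\le1-(1-e^{-3})\,\mu(A)\le1-(1-e^{-3})(e^{-1}-e^{-3})<0.7<e^{-1/3}.\qquad∎$$

The last result transfers the bigger-number example (Zhang and Sandholm 2024; Li and Huang 2026) to Hölder classes.

**Proposition B.1.** *Let $m\le n$, let $\epsilon$ be small enough, and let $X_1\subseteq[0,1]^m$ and $Y_1\subseteq[0,1]^n$ be nonempty sets of at most $c\,\epsilon^{-m/\alpha}$ points. There is a game in $\mathcal H(m,n,\alpha)$ with the following property. If $X_{i+1}$ and $Y_{i+1}$ are always obtained by adding best responses to arbitrary strategies in $\Delta_{Y_i}$ and $\Delta_{X_i}$, then for all $i\le c\,\epsilon^{-m/\alpha}$, every pair in $\Delta_{X_i}\times\Delta_{Y_i}$ has gap greater than $\epsilon$.*

*Proof.* Divide both strategy sets into cubes of side $h=1/M$, and suppose that $|X_1|,|Y_1|\le M^m/2$. For each player, select $J=\lceil M^m/2\rceil$ cubes whose interiors miss the initial set. Let $\phi_1,\dots,\phi_J$ on $X$ and $\psi_1,\dots,\psi_J$ on $Y$ be rescaled copies of fixed smooth nonnegative bumps with maximum one, supported inside these cubes. Put $\phi_0=1-\sum_{j\ge1}\phi_j$ and $\psi_0=1-\sum_{j\ge1}\psi_j$, and define
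$$u(x,y)=\kappa h^\alpha\sum_{j,l=0}^J\phi_j(x)A_{jl}\psi_l(y),\qquad A_{jl}=\operatorname{sgn}(j-l)+\frac{l-j}{2J}.$$
Near any point at most four terms are nonzero, so (2) gives $\|u\|_\alpha\le1$ for a small $\kappa$. Let $M$ be the largest integer with $\kappa M^{-\alpha}>\epsilon$, and choose $c$ so that $c\,\epsilon^{-m/\alpha}\le M^m/2$.

Through the weights $\phi_j$ and $\psi_l$, each strategy induces a distribution on $\{0,\dots,J\}$. Every point mass is induced by some pure strategy. Suppose that $i\le J$ and that the strategies in $X_i$ and $Y_i$ use only indices below $i$. This holds for $i=1$.

Against any $q\in\Delta_{Y_i}$, row $i$ of $A$ earns at least $\frac12$, and every later row earns strictly less than row $i$. A best response thus earns at least $\kappa h^\alpha/2$ and uses no index above $i$. Since $A$ is skew-symmetric, the same holds for Player 2. The gap is therefore at least $\kappa h^\alpha>\epsilon$, and the assumption on indices holds for $i+1$. The claim follows by induction. ∎

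## Appendix C: Features for the Colonel Blotto Game

Partition $[0,1]$ into $M=\lceil(L/\epsilon)^{2/3}\rceil$ equal intervals. For each battlefield $j$ and each interval, take the indicator that $x^j$ lies in this interval. The function $l(x^j-y^j)$ varies by at most $L/M$ there, and the weights $a^j$ sum to one. We obtain a $\delta$-feature map with $k=bM$ and $\delta=L/M$. In particular, $\delta^2/\epsilon^2\le(L/\epsilon)^{2/3}$.

Let $Q=\lceil4L/\epsilon\rceil$, and let $X_1$ consist of the allocations whose coordinates are multiples of $1/Q$. The coordinates of any allocation can be rounded up or down to such multiples while preserving their sum. This changes the utility by at most $L/Q\le\epsilon/4$. Hence $X_1$ is $(\epsilon/4)$-sufficient, and $\ln|X_1|\le b\ln(Q+1)$. Item 1 of Theorem 3.1 now gives (7).
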